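\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Gau}{\mathsf{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Compressing the First Moment:\\
A Near-Tight Memory--Step Trade-off for Noisy Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam stores two moment estimates for every weight. Experiments with AdamPM show that the second moment can be pooled at little cost, whereas pooling the first moment is harmful. They leave open whether a better compression scheme could avoid this harm. We answer the question for high-dimensional noisy least squares, in a model that counts every stored bit, weights included, and allows any encoding and any update rule. Training starts from a checkpoint with excess loss at most $\Delta$ and must reach excess loss $\eps$. The label noise has squared norm at most $\eps$ wherever the excess loss is $O(\Delta)$. The weights alone occupy about $\frac12\log_2(1/\eps)$ bits per parameter. We prove that with additional state of $1/s$ times this size, for any fixed $s\ge2$, the optimal worst-case number of steps is $\eps^{-(1-1/s)}$ up to logarithmic factors. Thus half a buffer suffices for Nesterov's rate, every smaller fraction costs a polynomial factor, and a vanishing fraction leaves the exponent of gradient descent. The same law holds under globally bounded noise among optimizers that avoid loss spikes. The lower bound shows that noise in directions of high curvature hides the remaining directions from any optimizer that stores its gradients coarsely.
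\end{abstract}

\section{Introduction}

Adam~\citep{kingma} keeps a first and a second moment for each parameter, and so triples the memory taken by the weights. Many optimizers reduce this cost by factorizing, projecting, sharing or quantizing the moments.

The two moments respond differently to such treatment. AdamPM~\citep{adampm} replaces each group of $s$ second moment entries by their mean, and it trains language models about as well as Adam for moderate $s$. The same operation on the first moment degrades perplexity badly. Its authors conclude that the first moment holds much more information.

Experiments with one compression rule cannot establish that this information is indispensable. Another rule might use random groups, sketches, error feedback or a learned code. It might also hide its state in the low-order bits of the weights. This leads to the following question:

\textit{If the optimizer state may take only $1/s$ of the memory of the weights, how much speed must be lost, whatever is stored and however it is encoded?}

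We answer this question for least squares with label noise, a standard model for the study of momentum. The noise bound is assumed on a sublevel set around the starting checkpoint. Alternatively, it is assumed everywhere and the optimizer must stay in that set. Writing down a model of excess loss $\eps$ takes about $\frac12\log_2(1/\eps)$ bits per parameter, and we measure memory by the number $b$ of \emph{extra bits per parameter}. Our contributions are as follows:

\begin{itemize}
\item We prove that in dimension $d\ge\eps^{-10}$, at noise level $\nu\le1$, every randomized optimizer needs $\widetilde\Omega(4^{-b}\nu/\eps^2)$ steps in the worst case (Theorem~\ref{thm:lower}). There is no assumption of linearity, continuity, time invariance or coordinatewise structure. In particular, the extra bits may hold second moments or any other preconditioner.
\item We show that for $\nu\le\eps$, a momentum method with stochastic rounding needs only $\widetilde O(4^{-b}/\eps+\eps^{-1/2})$ steps, using $b+O(\log\log(1/\eps))$ extra bits (Theorem~\ref{thm:upper}). At $\nu=\eps$ the two bounds agree up to logarithmic factors: each extra bit per parameter is worth a factor of four in speed, until Nesterov's rate is reached. A state of $1/s$ times the size of the weights therefore gives the exponent $1-1/s$ for every $s\ge2$ (Corollary~\ref{cor:law}).
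\end{itemize}

\section{Related Work}

Memory in optimization has been studied through optimizer design, oracle lower bounds and streaming lower bounds. Our result also draws on the theory of acceleration under noise.

\textbf{Compressed optimizer states.} Adafactor~\citep{adafactor}, Adam-mini~\citep{adammini} and AdamPM~\citep{adampm} shrink the second moment. GaLore~\citep{galore} and 8-bit optimizers~\citep{dettmers} compress the first moment as well. These works evaluate or analyze particular update rules. Our lower bound applies to all rules with a given number of bits.

\textbf{Memory--query trade-offs.} We use the memory model of \citet{ws}. Polynomial trade-offs in this model were found by \citet{marsden} and strengthened by \citet{chenpeng} and \citet{menart}, among others. They concern nonsmooth functions at an accuracy that is polynomially small in $d$ or smaller, and they separate cutting-plane methods from methods with subquadratic memory. Gradient descent and momentum methods differ in memory only by a constant factor, which those bounds do not resolve. We work at the level of this constant.

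\textbf{Streaming estimation.} \citet{ssv} proved a memory--sample trade-off for linear regression with subquadratic memory. \citet{bgw} showed that approximating a sum of $n$ random signs takes $\Omega(\log n)$ bits. \citet{wu} showed that sample-efficient mean estimation needs more working bits than its answer does. Our obstruction is different. With enough precision the optimizer can cancel the noise instead of averaging it, and losing this ability costs a power of $1/\eps$.

\textbf{Acceleration under noise.} Nesterov's method~\citep{nesterov} reaches accuracy $\eps$ in $O(\eps^{-1/2})$ steps, but it accumulates general oracle errors~\citep{dgn}. On least squares, acceleration tolerates noise whose covariance is dominated by the Hessian~\citep{fb,dfb}. Our upper bound applies this idea to rounding errors. \citet{morwani} bound the serial running time of specific stochastic momentum methods. Long-step schedules accelerate without a buffer~\citep{agz,silver}, but they may raise the loss greatly along the way. Our lower bound shows explicitly how it depends on the permitted rise.

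\section{Methodology}

Section~\ref{sec:model} defines the problem and the memory model. Section~\ref{sec:mask} explains informally why precision matters. Section~\ref{sec:alg} presents the optimizer, and Section~\ref{sec:results} states the bounds. Throughout, $\ell=\ln(1/\eps)$ and vector norms are Euclidean.

\subsection{Optimizers with Bounded Memory}
\label{sec:model}

A \emph{problem} with parameters $(\Delta,\nu,K)$ consists of the following.
\begin{enumerate}
\item \emph{Excess loss.} $f(W)=\frac12(W-W^*)^\top A(W-W^*)$ on $\R^d$, where $0\preceq A\preceq I$.
\item \emph{Checkpoint.} A point $W_0$ with $\|W_0\|\le1$, $\|W_0-W^*\|\le1$ and $f(W_0)\le\Delta$.
\item \emph{Gradient oracle.} A query at $W$ returns $\nabla f(W)+\xi$, where $\xi$ is drawn afresh from a mean-zero law that depends only on $W$. Whenever $f(W)\le K\Delta$,
\begin{equation}
\xi=A^{1/2}\zeta\quad\text{with}\quad\|\zeta\|^2\le\nu\quad\text{almost surely}.
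\label{eq:noise}
\end{equation}
\end{enumerate}
Noise of the form~\eqref{eq:noise} arises in $\frac12\|XW-y\|^2$ when the labels $y$ are perturbed by a vector of squared norm at most $\nu$. We call the noise \emph{globally bounded} if~\eqref{eq:noise} holds at every $W$. Our main case is $\nu=\eps$, where the noise floor of gradient descent with a constant step is of the order of the target loss.

An \emph{optimizer with $B$ bits and $T\ge1$ steps} has a state $S_t$ in a set of at most $2^B$ elements and performs
\begin{equation}
S_1=\mathrm{load}(W_0),\qquad W_t=\mathrm{read}_t(S_t),\qquad S_{t+1}=\mathrm{write}_t(S_t,G_t),
\label{eq:model}
\end{equation}
where $G_t$ is the oracle's answer at $W_t$. The output is $W_{T+1}$. The maps in~\eqref{eq:model} are arbitrary measurable functions. They may depend on $d,\eps,\Delta,\nu,K$ and on a random seed of unlimited length. The clock, the seed and all computation within a step are free. The checkpoint is available only through the state, as in training in place.

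The weights are part of the state. To see what they cost, take $A=I$ and let $W_0=W^*$ be uniform in the unit ball. Reaching loss $\eps$ with probability $2/3$ then requires $2^B(2\eps)^{d/2}\ge2/3$, by comparison of volumes. We therefore say that an optimizer has \emph{$b$ extra bits per parameter} if
\[
B=d\Bigl(\tfrac12\log_2\tfrac1\eps+b\Bigr).
\]

\subsection{Masking of the Slow Directions}
\label{sec:mask}

Suppose that $A$ has an eigenvalue of order $\eps$ on an unknown subspace of dimension $d/\ell$, and eigenvalue $1$ elsewhere. The loss is then a long, narrow valley. Along the valley the gradient has size about $\eps$. Across the valley the noise has size $\sqrt\nu$.

In exact arithmetic, noise across the valley is harmless, because later gradients undo it. An optimizer with bounded memory, however, spends almost $\frac12\log_2(1/\eps)$ bits per parameter just to remain in the valley. It can then record a new gradient only up to an error of about $2^{-b}\sqrt\nu$. It has too little memory to know the directions of the valley, so this error also points along them. Detecting a signal of size $\eps$ under such errors takes about $4^{-b}\nu/\eps^2$ steps.

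This is only intuition, since a general encoder need not behave like additive noise. For example, it could keep some coordinates almost exactly and discard the rest. The proof treats the encoder as an arbitrary partition of the space of gradients. We show that, along almost every direction, the probabilities of its relevant cells are nearly band-limited functions of a shift (Lemma~\ref{lem:slice}).

\subsection{Rounded Momentum Optimizer}
\label{sec:alg}

The discussion suggests keeping every coordinate of the first moment, at reduced precision. Let $Q_h$ round each coordinate at random to one of the two adjacent multiples of $h/\sqrt d$, preserving its mean. Its error has norm at most $h$. Algorithm~\ref{alg:rm} applies this rounding to quasi-hyperbolic momentum~\citep{qhm} with restarts. It keeps no second moment.

\begin{algorithm}[ht]
\caption{Rounded Momentum}
\label{alg:rm}
\textbf{Input}: Checkpoint $W_0$, loss bound $\Delta$, target $\eps$, and precision parameter $b\ge0$.
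\begin{algorithmic}
\STATE $\eta\leftarrow\ell^{-5}$, \quad $h\leftarrow\eta\sqrt\eps$, \quad $J\leftarrow\lceil\log_4(2\Delta/\eps)\rceil$, \quad $W\leftarrow Q_h(W_0)$
\FOR{$E=4^{J-1}\eps,\ 4^{J-2}\eps,\ \dots,\ \eps$}
\STATE $\alpha\leftarrow\max\{4^{-b},\sqrt E\}$, \quad $\gamma\leftarrow\eta\alpha$, \quad $M\leftarrow0$ \hfill \{Begin a stage with target $E$\}
\FOR{$T_E=\lceil2000\,\alpha/(\eta E)\rceil$ steps}
\STATE $G\leftarrow$ the oracle's answer at $W$
\STATE $W\leftarrow Q_h\bigl(W-\eta(G+M/\alpha)\bigr)$ \hfill \{Update the weights\}
\STATE $M\leftarrow Q_{\gamma\sqrt{\alpha E}}\bigl((1-\gamma)M+\gamma G\bigr)$ \hfill \{Update the first moment\}
\STATE Stop and return $0$ if $\|W\|>6$ or $\|M\|>5\alpha\sqrt E$ \hfill \{Overflow\}
\ENDFOR
\ENDFOR
\STATE \textbf{return} $W$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}
\label{sec:results}

In the following statements, $c$, $C$ and $\eps_0$ are positive absolute constants, and $0<\eps\le\eps_0$.

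\begin{theorem}[Lower bound]
\label{thm:lower}
Let $d\ge\eps^{-10}$, $0<\nu\le1$, $K\ge1$, $b\ge0$ and $\Delta=160\eps$. Consider an optimizer with $b$ extra bits per parameter and $T$ steps that has at least one of the following properties.
\begin{enumerate}
\item[(a)] On every problem with parameters $(\Delta,\nu,K)$, it achieves $f(W_{T+1})\le\eps$ with probability at least $2/3$.
\item[(b)] On every such problem with globally bounded noise, it achieves both $f(W_{T+1})\le\eps$ and $\max_tf(W_t)\le K\Delta$ with probability at least $2/3$.
\end{enumerate}
Then
\begin{equation}
T\ge\frac{c\,\nu}{4^b\,K\,\eps^2\,\ell^3}.
\label{eq:lower}
\end{equation}
\end{theorem}

Property (a) places no restriction on the optimizer's queries. Property (b) uses the stronger noise assumption and forbids loss spikes above $K\Delta$.

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $d\ge1$, $\nu\le\eps$, $K\ge25$, $b\ge0$ and $\eps\le\Delta\le1/2$. Algorithm~\ref{alg:rm} has at most $b+10\log_2\ell+C$ extra bits per parameter and takes
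\[
T\le C\ell^5\max\bigl\{4^{-b}/\eps,\ \eps^{-1/2}\bigr\}
\]
steps. On every problem with parameters $(\Delta,\nu,K)$, it achieves both $f(W_{T+1})\le\eps$ and $\max_tf(W_t)\le25\Delta$ with probability at least $2/3$.
\end{theorem}

\begin{corollary}[The price of compression]
\label{cor:law}
Fix real numbers $s\ge2$ and $K\ge25$. Let $\nu=\eps$ and $d\ge\eps^{-10}$. Let $T^*$ be the least number of steps that suffices, for each $\Delta\in[\eps,1/2]$, to achieve property (a) with
\[
B=\Bigl(1+\frac1s\Bigr)\frac d2\log_2\frac1\eps
\]
bits. Then, for all sufficiently small $\eps$,
\[
\frac{c}{K\ell^3}\,\eps^{-(1-1/s)}\le T^*\le C\ell^{25}\,\eps^{-(1-1/s)}.
\]
The same bounds hold with property (b) in place of (a).
\end{corollary}

This budget is that of the weights together with a first moment pooled in groups of $s$ and kept in the same number format. In our model, no use of this memory retains Nesterov's rate when $s>2$. At $s=2$ the budget is sufficient up to logarithmic factors, and it can be met by halving the precision of the first moment. Proofs are given in Appendix~\ref{app:proofs}.

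\section{Conclusion}

We determined, up to logarithmic factors, how the number of training steps depends on total memory for high-dimensional least squares with label noise at the target level. The result holds when the noise is bounded on a sublevel set, or when it is bounded globally and the optimizer avoids loss spikes. Each extra bit per parameter gives a fourfold speedup, and Nesterov's rate takes one and a half copies of the weights. In this setting, the cost of compressing the first moment further cannot be removed by a better encoding.

\paragraph{Limitations.}
The matching upper bound is for quadratics. The lower bound extends to larger classes that contain our instances, but we show it to be nearly tight only at $\nu=\eps$, and it gives nothing for exact gradients. It uses a checkpoint whose loss is within a constant factor of the target, and a dimension threshold that we have not optimized. It also gives nothing when the noise is globally bounded and arbitrarily large spikes are allowed. Any precision in the weights beyond what the target requires counts as optimizer state. We make no quantitative prediction for language models.

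\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2021)]{agz} N.~Agarwal, S.~Goel, and C.~Zhang. Acceleration via fractal learning rate schedules. \emph{ICML}, 2021.
\bibitem[Altschuler and Parrilo(2025)]{silver} J.~Altschuler and P.~Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. \emph{Journal of the ACM}, 2025.
\bibitem[Assouad(1983)]{assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 296, 1983.
\bibitem[Bobkov and Chistyakov(2014)]{bc} S.~Bobkov and G.~Chistyakov. Bounds on the maximum of the density for sums of independent random variables. \emph{Journal of Mathematical Sciences}, 199, 2014.
\bibitem[Braverman et~al.(2020)]{bgw} M.~Braverman, S.~Garg, and D.~Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.
\bibitem[Chen and Peng(2023)]{chenpeng} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. \emph{FOCS}, 2023.
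\bibitem[Dettmers et~al.(2022)]{dettmers} T.~Dettmers, M.~Lewis, S.~Shleifer, and L.~Zettlemoyer. 8-bit optimizers via block-wise quantization. \emph{ICLR}, 2022.
\bibitem[Devolder et~al.(2014)]{dgn} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146, 2014.
\bibitem[Dieuleveut et~al.(2017)]{dfb} A.~Dieuleveut, N.~Flammarion, and F.~Bach. Harder, better, faster, stronger convergence rates for least-squares regression. \emph{JMLR}, 18, 2017.
\bibitem[Flammarion and Bach(2015)]{fb} N.~Flammarion and F.~Bach. From averaging to acceleration, there is only a step-size. \emph{COLT}, 2015.
\bibitem[Ji et~al.(2026)]{adampm} X.~Ji, L.~Xu, J.~An, J.~Luo, W.~Wu, and L.~Huang. AdamPM: Memory-efficient LLM optimization via moment pooling. arXiv:2610.24598, 2026.
\bibitem[Kingma and Ba(2015)]{kingma} D.~Kingma and J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
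\bibitem[Klartag and Regev(2011)]{kr} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem[Ma and Yarats(2019)]{qhm} J.~Ma and D.~Yarats. Quasi-hyperbolic momentum and Adam for deep learning. \emph{ICLR}, 2019.
\bibitem[Marsden et~al.(2022)]{marsden} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem[Mattila(2015)]{mattila} P.~Mattila. \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge University Press, 2015.
\bibitem[Menart et~al.(2026)]{menart} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem[Morwani et~al.(2026)]{morwani} D.~Morwani, A.~Meterez, P.~Nair, and S.~Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
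\bibitem[Nesterov(1983)]{nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27, 1983.
\bibitem[Pinelis(1994)]{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.
\bibitem[Sharan et~al.(2019)]{ssv} V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem[Shazeer and Stern(2018)]{adafactor} N.~Shazeer and M.~Stern. Adafactor: Adaptive learning rates with sublinear memory cost. \emph{ICML}, 2018.
\bibitem[Woodworth and Srebro(2019)]{ws} B.~Woodworth and N.~Srebro. Open problem: The oracle complexity of convex optimization with limited memory. \emph{COLT}, 2019.
\bibitem[Wu et~al.(2026)]{wu} Z.~Wu, Z.~Wang, and M.~Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
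\bibitem[Zhang et~al.(2025)]{adammini} Y.~Zhang et~al. Adam-mini: Use fewer learning rates to gain more. \emph{ICLR}, 2025.
\bibitem[Zhao et~al.(2024)]{galore} J.~Zhao et~al. GaLore: Memory-efficient LLM training by gradient low-rank projection. \emph{ICML}, 2024.
\end{thebibliography}

\appendix

\section{Lemmas and Proofs}
\label{app:proofs}

The lower bound uses the hypercube method of \citet{assouad}. Its main step averages a Fourier transform over directions, an idea from the theory of projections of measures~\citep{mattila}. Restrictions of large sets to random subspaces were used for communication lower bounds by \citet{kr}.

\subsection{Setup and standard tools}

The letters $c$ and $C$ denote absolute constants that may change from line to line, and $\eps_0$ is taken small enough for every estimate below. Information is measured in nats. A ball of radius $r$ in $\R^m$ has volume at most $(2\pi er^2/m)^{m/2}$.

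We write $\Hel^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2\le2$. The distance $\Hel$ is a metric. Its square is jointly convex, does not increase under data processing, and is at most $\|p-q\|_1$. Two Gaussians with identity covariance and means $v,v'$ satisfy $\Hel\le\|v-v'\|$.

We use two published inequalities. First, let $D(X)$ be the essential supremum of the density of $X$. For independent random vectors $X_j$ in $\R^m$ with bounded densities, \citet{bc} proved that
\begin{equation}
D(X_1+\dots+X_n)^{-2/m}\ge\frac1e\sum_{j=1}^nD(X_j)^{-2/m}.
\label{eq:bc}
\end{equation}
Second, martingale differences $X_j$ in a Hilbert space with $\|X_j\|\le c_j$ satisfy~\citep[Theorem~3.5]{pinelis}
\begin{equation}
\Pr\Bigl(\bigl\|\textstyle\sum_jX_j\bigr\|\ge r\Bigr)\le2\exp\Bigl(-\frac{r^2}{2\sum_jc_j^2}\Bigr).
\label{eq:pinelis}
\end{equation}

We also need a standard form of the chain rule.

\begin{lemma}
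\label{lem:chain}
Let $\mathbb P$ and $\mathbb Q$ be the laws of two finite Markov chains $(S_t)_{t\le T+1}$ with the same initial state and with kernels $P_t$ and $Q_t$. Then
\[
\TV(\mathbb P,\mathbb Q)^2\le(\E_{\mathbb P}+\E_{\mathbb Q})\sum_{t=1}^T\Hel^2\bigl(P_t(S_t,\cdot),Q_t(S_t,\cdot)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathbb M$ be the chain with kernels $(P_t+Q_t)/2$. The triangle inequality and Pinsker's inequality give $\TV(\mathbb P,\mathbb Q)^2\le\KL(\mathbb P\|\mathbb M)+\KL(\mathbb Q\|\mathbb M)$. Now apply the chain rule for relative entropy and
\[
\KL\Bigl(p\,\Big\|\,\frac{p+q}2\Bigr)\le\chi^2\Bigl(p\,\Big\|\,\frac{p+q}2\Bigr)=\frac12\sum\frac{(p-q)^2}{p+q}\le\Hel^2(p,q).\qedhere
\]
\end{proof}

\subsection{Gaussian slices of a partition}

Let $\Gau$ be the standard Gaussian measure on $\R^m$. For $w\ne0$ and $y\in\R$, let $\Gau_{w,y}$ be the standard Gaussian measure on $w^\perp$, translated by $yw/\|w\|$. Given a family $\mathcal F$ of disjoint Borel sets, let $p_y$ be the law under $\Gau_{w,y}$ of the member of $\mathcal F$ that contains the sample. The outcome is $\bot$ if there is no such member.

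\begin{lemma}
\label{lem:slice}
Let $\beta\ge1$ and $0<\delta<1/2$. Set
\[
u_0=2\beta+2\ln(1/\delta)+10,\qquad\Lambda=e^{\beta+1}u_0,
\]
and suppose that $m\ge C_0\Lambda^2$ for a sufficiently large absolute constant $C_0$. For every finite Borel partition of $\R^m$ there is a set $\mathcal B$ with $\Gau(\mathcal B)\le2^{-\sqrt m}$ and the following property. For all $w\notin\mathcal B$, all families $\mathcal F$ of at most $e^{(\beta-1)m}$ cells, and all $z\in\R$,
\begin{equation}
m\int_0^{1/m}\Hel^2(p_y,p_{y+z})\,dy\le C(\Lambda^2z^2+\delta).
\label{eq:slice}
\end{equation}
\end{lemma}

The family $\mathcal F$ may depend on $w$. This will be essential.

\begin{proof}
\emph{Step 1: Fourier decay.}
Call a cell $\Omega$ \emph{large} if $\Gau(\Omega)\ge e^{-\beta m}$. For a large cell and $X\sim\Gau$, put
\[
\chi_\Omega(w,\tau)=\E\bigl[e^{\mathrm i\tau\langle w,X\rangle/\sqrt m}\bigm|X\in\Omega\bigr].
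\]
Let $q=\lceil\sqrt m\rceil$, and let $X_1,\dots,X_{2q}$ be independent samples of $\Gau$ conditioned on $\Omega$. Set $\Sigma=\sum_{j\le q}(X_j-X_{q+j})$. For $w\sim\Gau$,
\[
\E_w|\chi_\Omega(w,\tau)|^{2q}=\E\exp\bigl(-\tau^2\|\Sigma\|^2/(2m)\bigr).
\]
Each $X_j$ has density at most $(e^{2\beta}/2\pi)^{m/2}$. By~\eqref{eq:bc}, $\Sigma$ has density at most $(e^{2\beta+1}/(4\pi q))^{m/2}$. The volume bound then gives, for every $t>0$,
\[
\Pr\bigl(\|\Sigma\|^2\le2qm\,e^{-2\beta-2}t\bigr)\le t^{m/2}.
\]
Write $u=e^{-\beta-1}|\tau|$ and take $t=1/u$. We obtain $\E_w|\chi_\Omega|^{2q}\le e^{-qu}+u^{-m/2}$, and hence
\[
\|\chi_\Omega(\cdot,\tau)\|_{L^{2q}(\Gau)}\le e^{-u/2}+u^{-m/(4q)}.
\]
Define
\[
\rho(w)=\sum_{\Omega\text{ large}}\Gau(\Omega)\int_{|\tau|>\Lambda}|\chi_\Omega(w,\tau)|\,d\tau.
\]
Since $m/(4q)\ge u_0+1$, Minkowski's inequality yields
\[
\|\rho\|_{L^{2q}(\Gau)}\le2e^{\beta+1}\bigl(2e^{-u_0/2}+u_0^{-u_0}\bigr)\le\delta/2.
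\]
Let $\mathcal B$ consist of all $w$ with $\rho(w)>\delta$ or $\|w\|/\sqrt m\notin[1/2,2]$. Markov's inequality and Gaussian concentration give $\Gau(\mathcal B)\le4^{-q}+2e^{-cm}\le2^{-\sqrt m}$.

\emph{Step 2: Band-limited approximation.}
Fix $w\notin\mathcal B$ and $\mathcal F$. Let $\varphi$ be the standard normal density on $\R$. For a Borel set $\Omega$, put
\[
L_\Omega(y)=\varphi(y)\Gau_{w,y}(\Omega),\qquad
\rho_\Omega=\int_{|\tau|>2\Lambda}|\widehat L_\Omega(\tau)|\,d\tau,
\]
where $\widehat L(\tau)=\int e^{\mathrm i\tau y}L(y)\,dy$. For a large cell, $\widehat L_\Omega(\tau)=\Gau(\Omega)\chi_\Omega(w,\tau\sqrt m/\|w\|)$. So the $\rho_\Omega$ of the large cells sum to at most $2\delta$.

Let $\mathcal Q$ consist of the large cells in $\mathcal F$ and the complement $\Omega_0$ of their union. Then $\sum_{\Omega\in\mathcal Q}L_\Omega=\varphi$. It follows that
\[
\rho_{\Omega_0}\le2\delta+\int_{|\tau|>2\Lambda}e^{-\tau^2/2}\,d\tau\le3\delta,
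\qquad\sum_{\Omega\in\mathcal Q}\rho_\Omega\le5\delta.
\]
Fix a real even Schwartz function $\psi$ with $0\le\widehat\psi\le1$ and $\widehat\psi=1$ on $[-2,2]$. Set $\psi_\Lambda(y)=\Lambda\psi(\Lambda y)$ and $F_\Omega=L_\Omega*\psi_\Lambda+\rho_\Omega$. Fourier inversion gives
\begin{equation}
L_\Omega\le F_\Omega\le L_\Omega+2\rho_\Omega\quad\text{almost everywhere}.
\label{eq:sandwich}
\end{equation}
In particular, the smooth function $F_\Omega$ is nonnegative everywhere.

\emph{Step 3: Smoothness of the square roots.}
Define
\[
N_\Omega=\sup_{|y|\le2/\Lambda}\bigl(\Lambda^2F_\Omega(y)+|F_\Omega''(y)|\bigr).
\]
The envelope $\bar\psi(x)=\sup_{|x'|\le2}(|\psi(x'-x)|+|\psi''(x'-x)|)$ is integrable, and
\[
N_\Omega\le\Lambda^2\Bigl(\rho_\Omega+\int L_\Omega(x)\,\Lambda\bar\psi(\Lambda x)\,dx\Bigr).
\]
Since $\sum_{\mathcal Q}L_\Omega\le1$, we get $\sum_{\mathcal Q}N_\Omega\le C\Lambda^2$.

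For $|y|,|x|\le1/\Lambda$, Taylor's formula gives $0\le F_\Omega(y)+xF_\Omega'(y)+N_\Omega x^2/2$. Where $F_\Omega(y)>0$, choose $|x|=\sqrt{F_\Omega(y)/N_\Omega}\le1/\Lambda$, with sign opposite to that of $F_\Omega'(y)$. This shows that $|F_\Omega'|\le\frac32\sqrt{N_\Omega F_\Omega}$. Hence $\sqrt{F_\Omega}$ is $\sqrt{N_\Omega}$-Lipschitz on $[-1/\Lambda,1/\Lambda]$.

We may assume $|z|\le1/(2\Lambda)$, since otherwise~\eqref{eq:slice} is trivial. By~\eqref{eq:sandwich}, for almost every $y\in[0,1/m]$,
\[
\sum_{\Omega\in\mathcal Q}\Bigl(\sqrt{L_\Omega(y)}-\sqrt{L_\Omega(y+z)}\Bigr)^2\le C(\Lambda^2z^2+\delta).
\]
The two vectors compared here have norms $\sqrt{\varphi(y)}$ and $\sqrt{\varphi(y+z)}$, both at least $\sqrt{\varphi(1)}$. Normalizing them increases their distance by at most a constant factor. This proves~\eqref{eq:slice} with the small cells of $\mathcal F$ merged into $\bot$.

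Finally, those small cells have total Gaussian measure at most $e^{-m}$. Their mass under $\Gau_{w,y}$ or $\Gau_{w,y+z}$, averaged over $y\in[0,1/m]$, is at most $Cme^{-m}\le\delta$. Merging them changes each law by at most twice this mass in $\Hel^2$. The triangle inequality completes the proof.
\end{proof}

\subsection{The hard instance}
\label{app:instance}

In this subsection and the next, fix an optimizer with property (a) of Theorem~\ref{thm:lower}. The bound~\eqref{eq:lower} is immediate if $4^bK>\nu/\eps^2$ or $T>\eps^{-2}$. We may therefore assume that
\begin{equation}
4^bK\le\eps^{-2},\qquad\nu\ge\eps^2,\qquad T\le\eps^{-2}.
\label{eq:wlog}
\end{equation}
Set
\[
\mu=1280\eps=8\Delta,\qquad k=\lfloor d/\ell\rfloor,\qquad r=\lceil\mu k\rceil,\qquad\sigma^2=\frac{\nu}{9d}.
\]

\paragraph{The loss.}
Draw independently a $k\times d$ standard Gaussian matrix $\Gamma$, a checkpoint $W_0\sim\mathcal N(0,I/(4d))$, and a uniform sign vector $\theta\in\{\pm1\}^k$. Let $\Pi$ be the orthogonal projection onto $\ker\Gamma$. Let $U=\sqrt d\,\Gamma^\top(\Gamma\Gamma^\top)^{-1}$, with columns $U_i$, so that $\Gamma U=\sqrt d\,I$ and $\Pi U=0$. Define
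\[
A=\Pi+\mu(I-\Pi),\qquad W^*=W_0+\frac{U\theta}{4\sqrt k}.
\]
Let $\mathcal G_0$ be the event that $\|W_0\|\le1$ and that all singular values of $\Gamma/\sqrt d$ lie in $[1/2,2]$. Standard Gaussian estimates give $\Pr(\mathcal G_0)\ge1-Ce^{-cd}$. On this event, $\|U\|\le2$, $\|W_0-W^*\|\le1/2$ and $f(W_0)\le\mu/8=\Delta$. Moreover, the set $\{f\le K\Delta\}$ is contained in the tube
\[
\mathcal T=\bigl\{W:\ \|\Pi(W-W_0)\|\le\sqrt{K\mu},\ \ \|W-W_0\|\le\sqrt K\bigr\},
\]
which does not depend on $\theta$.

\paragraph{The oracle.}
At each step, draw a uniform $r$-element set $R\subset\{1,\dots,k\}$ and standard Gaussian vectors $Z,Z'\in\R^d$, all independent. Let $\Pi_R$ be the projection onto the common kernel of the rows $\Gamma_j$ with $j\notin R$. The \emph{ideal oracle} returns
\[
G=\nabla f(W)+\sigma\bigl(\Pi_RZ+\sqrt\mu\,Z'\bigr)\quad\text{if }W\in\mathcal T,
\qquad G=0\quad\text{otherwise}.
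\]
Two rare modifications make this a valid oracle on $\mathcal G_0$. Outside $\mathcal T$, return $\eps^{-3}\nabla f(W)$ with probability $\eps^3$, which makes the answer unbiased. Inside $\mathcal T$, replace the noise $\xi$ by zero if $\|A^{-1/2}\xi\|^2>\nu$. By symmetry, the noise still has mean zero.

To bound the probability of the second modification, note that
\[
\|A^{-1/2}\Pi_RZ\|^2=\|\Pi Z\|^2+\mu^{-1}\|(\Pi_R-\Pi)Z\|^2,
\qquad\|A^{-1/2}\sqrt\mu\,Z'\|^2\le\|Z'\|^2.
\]
The projection $\Pi_R-\Pi$ has rank $r$. Hence both quantities are at most $2d$ except with probability $Ce^{-cr}\le\eps^3$, and then $\|A^{-1/2}\xi\|^2\le8d\sigma^2\le\nu$.

Runs with the two oracles can thus be coupled to agree with probability at least $1-T\eps^3\ge1-\eps$. From now on we use the ideal oracle. By averaging, we fix a seed for which the optimizer succeeds with probability at least $0.66$ over the instance and the noise.

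\paragraph{Live states.}
Call a state \emph{live at time $t$} if the optimizer, started from that state at time $t$ and fed only zero gradients, produces some $W_{t'}\in\mathcal T$ with $t\le t'\le T+1$. From any other state, the ideal oracle does return only zeros, and the output lies outside $\mathcal T$. So on $\mathcal G_0$, a successful run visits only live states. The set $\mathcal L_t$ of live states depends only on $(\Gamma,W_0)$.

\begin{lemma}
\label{lem:live}
There is an absolute constant $C_1\ge1$ such that, with $\beta=\frac12\ln(4^bK)+C_1$ and with probability at least $1-(T+1)^2e^{-d}$,
\[
|\mathcal L_t|\le e^{(\beta-1)(d-k)}\quad\text{for all }t\le T+1.
\]
\end{lemma}

\begin{proof}
Condition on $\Gamma$. The density of $\Pi W_0$ on $\ker\Gamma$ is at most $(4d/2\pi)^{(d-k)/2}$. By the volume bound, any fixed point belongs to $\mathcal T$ with probability at most $(16K\mu)^{(d-k)/2}$. The zero-gradient run from a given state has at most $T+1$ points, none of which depends on the instance. Thus
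\[
\E|\mathcal L_t|\le(T+1)2^B(16K\mu)^{(d-k)/2}.
\]
By Markov's inequality and a union bound, with the stated probability every $t$ satisfies
\[
\ln|\mathcal L_t|\le d+d\Bigl(\frac\ell2+b\ln2\Bigr)+\frac{d-k}2(\ln K-\ell+C)
\le d\Bigl(\frac12\ln(4^bK)+C\Bigr).
\]
The last step uses $k\ell\le d$. Finally, $d/(d-k)\le1+2/\ell$, and $\ln(4^bK)\le2\ell$ by~\eqref{eq:wlog}.
\end{proof}

Let $\mathcal G$ be the intersection of $\mathcal G_0$ with the event in Lemma~\ref{lem:live}. Put $\bar S_t=S_t$ if $\mathcal G$ holds and $S_j\in\mathcal L_j$ for all $j\le t$. Put $\bar S_t=\bot$ otherwise. Given $(\Gamma,W_0,\theta)$, this is a Markov chain whose initial state does not depend on $\theta$. Denote its kernels by $P_t^\theta$ and its law by $\mathbb P^\theta$.

\subsection{Information gained in one step}

Let $\theta^i$ denote $\theta$ with its $i$th sign reversed.

\begin{lemma}
\label{lem:step}
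Let $i$ be uniform in $\{1,\dots,k\}$ and independent of everything else. For every $t\le T$,
\[
\E\,\Hel^2\bigl(P_t^\theta(\bar S_t,\cdot),P_t^{\theta^i}(\bar S_t,\cdot)\bigr)\le C\,\frac{4^bK\eps^2\ell^3}{\nu}.
\]
The expectation is over $i$, the instance and the run under $\theta$.
\end{lemma}

\begin{proof}
Call the step \emph{active} if $\bar S_t\ne\bot$ and $W_t\in\mathcal T$. The two kernels agree on inactive steps. Let $R,Z,Z'$ be the oracle's randomness at step $t$, and set
\[
Y=\mathbf 1_{\rm active}\,\nabla f(W_t)/\sigma+\sqrt\mu\,Z'.
\]
On an active step, $G_t=\sigma(Y+\Pi_RZ)$. Reversing $\theta_i$ adds to $G_t/\sigma$ the vector $v=\mu\theta_iU_i/(2\sigma\sqrt k)$, which satisfies
\begin{equation}
\|v\|^2\le z_0^2:=\frac{\mu^2}{\sigma^2k}\le C\,\frac{\eps^2\ell}{\nu}.
\label{eq:shift}
\end{equation}

\emph{Step 1: Reduction to one direction.}
Condition on $(\Gamma,W_0,\theta,\bar S_t,R,i)$ with the step active. Let $P[x]$ be the conditional law of $\bar S_{t+1}$ when the gradient is $\sigma(Y+\Pi_RZ+x)$. By convexity, it suffices to bound the expectation of $\Hel^2(P[0],P[v])$ over active steps. The Gaussian vectors $Z'$ and $\Pi_RZ$ give, respectively,
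\begin{equation}
\begin{aligned}
\Hel(P[x],P[x'])&\le\|x-x'\|/\sqrt\mu&&\text{for all }x,x',\\
\Hel(P[x],P[x'])&\le\|x-x'\|&&\text{if }x-x'\in\operatorname{range}\Pi_R.
\end{aligned}
\label{eq:easy}
\end{equation}
If $i\in R$, then $v\in\operatorname{range}\Pi_R$, so $\Hel(P[0],P[v])\le z_0$.

Suppose that $i\notin R$. Let $\mathcal J$ be the complement of $R\cup\{i\}$, and let $V=\ker\Gamma_{\mathcal J}$. This space has dimension $m=d-k+r+1$. Let $w$ be the projection of $\Gamma_i$ onto $V$, and put $n=w/\|w\|$. Then $\operatorname{range}\Pi_R=V\cap w^\perp$. Since $v\in V$, we can write $v=v'+zn$ with $v'\in\operatorname{range}\Pi_R$ and $\|v'\|,|z|\le z_0$. For every $y\in[0,1/m]$, \eqref{eq:easy} gives
\begin{equation}
\Hel(P[0],P[v])\le z_0+\frac2{m\sqrt\mu}+\Hel\bigl(P[yn],P[(y+z)n]\bigr).
\label{eq:triangle}
\end{equation}

\emph{Step 2: The partition.}
Partition $V$ according to the value of
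\[
x\mapsto\mathrm{write}_t\bigl(\bar S_t,\sigma(Y+x)\bigr),
\]
using the trivial partition if $\bar S_t=\bot$. For given $(R,i)$, this partition depends only on $\Gamma_{\mathcal J}$ and on $O=(\bar S_t,Y)$.

Apply Lemma~\ref{lem:slice} on $V$, with $\beta$ from Lemma~\ref{lem:live} and $\delta=\eps^3$. Here $\Lambda^2\le C4^bK\ell^2$, so $m\ge C_0\Lambda^2$. The exceptional set $\mathcal B$ is determined by $(\Gamma_{\mathcal J},O)$, and its explicit definition shows that the dependence is measurable. Take for $\mathcal F$ the cells that lead to $\mathcal L_{t+1}$. After further conditioning on $Y$, the law $P[yn]$ becomes exactly $p_y$. Square~\eqref{eq:triangle}, average over $y$, and use convexity in $Y$. This yields
\begin{equation}
\E\bigl[\mathbf 1_{\rm active}\Hel^2(P[0],P[v])\bigr]
\le C\Bigl(\Lambda^2z_0^2+\eps^3+\frac1{m^2\mu}+\Pr(w\in\mathcal B\mid i\notin R)\Bigr).
\label{eq:almost}
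\end{equation}

\emph{Step 3: The memory cannot make $w$ exceptional.}
On active steps, $\|\nabla f(W_t)\|\le2\sqrt K$. The entropy bound for $\bar S_t$ and the Gaussian channel bound for $Y$ give
\[
I(\Gamma;O)\le B+1+\frac d2\ln\Bigl(1+\frac{36K}{\nu\mu}\Bigr)\le Cd\ell,
\]
where we used~\eqref{eq:wlog}.

For a uniform permutation $\pi$ of the rows, let $I_j$ be the average over $\pi$ of
\[
I\bigl(\Gamma_{\pi(j)};O\bigm|\Gamma_{\pi(1)},\dots,\Gamma_{\pi(j-1)}\bigr).
\]
The rows are independent, so this term equals $I(\Gamma_{\pi(j)};O,\Gamma_{\pi(1)},\dots,\Gamma_{\pi(j-1)})$. Hence $I_j$ is nondecreasing in $j$. By the chain rule, $\sum_jI_j=I(\Gamma;O)$. The pair $(R,i)$ is independent of $(\Gamma,O)$, and $|\mathcal J|=k-r-1$. Therefore
\[
\E\bigl[I(\Gamma_i;O,\Gamma_{\mathcal J})\bigm|i\notin R\bigr]=I_{k-r}\le\frac{Cd\ell}{r+1}\le\frac{C\ell^2}{\eps}.
\]

Fix $(R,i)$ with $i\notin R$. If $\Gamma_i$ were independent of $(O,\Gamma_{\mathcal J})$, then $w$ would be standard Gaussian on $V$. The event $w\in\mathcal B$ would then have probability at most $2^{-\sqrt m}$. Data processing for relative entropy bounds its true probability by $(I(\Gamma_i;O,\Gamma_{\mathcal J})+\ln2)/(\sqrt m\ln2)$. Since $m\ge\eps^{-10}/2$, we conclude that
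\[
\Pr(w\in\mathcal B\mid i\notin R)\le C\ell^2\eps^4\le\eps^3.
\]
Substitute this and~\eqref{eq:shift} into~\eqref{eq:almost}. Because $\nu\le1$, each term is at most $C4^bK\eps^2\ell^3/\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Property (b) implies property (a). Indeed, given any problem, make its oracle noiseless outside $\{f\le K\Delta\}$. The resulting noise is globally bounded, and a run that stays in this set is unaffected by the change.

Assume (a) and use the construction of Appendix~\ref{app:instance}. Define
\[
\widehat\theta=\operatorname{sign}\bigl(\Gamma(W_{T+1}-W_0)\bigr)
\]
if $\bar S_{T+1}\ne\bot$, and let $\widehat\theta$ be the all-ones vector otherwise. This is a function of $(\Gamma,W_0,\bar S_{T+1})$.

With probability at least $0.65$, the event $\mathcal G$ holds and $f(W_{T+1})\le\eps$. In that case $\bar S_{T+1}\ne\bot$ and
\[
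\Bigl\|\frac{\Gamma(W_{T+1}-W_0)}{\sqrt d}-\frac\theta{4\sqrt k}\Bigr\|^2\le4\|W_{T+1}-W^*\|^2\le\frac{8\eps}\mu.
\]
Each wrong sign contributes at least $1/(16k)$ to the left side, so at most $128\eps k/\mu=k/10$ signs are wrong. For uniform $i$, it follows that $\Pr(\widehat\theta_i\ne\theta_i)\le0.415$.

On the other hand, pairing $\theta$ with $\theta^i$ gives
\[
\Pr(\widehat\theta_i\ne\theta_i)\ge\tfrac12\bigl(1-\E\,\TV(\mathbb P^\theta,\mathbb P^{\theta^i})\bigr).
\]
Hence $\E\,\TV(\mathbb P^\theta,\mathbb P^{\theta^i})\ge0.17$. Apply Jensen's inequality and Lemma~\ref{lem:chain}. The two expectations in that lemma have the same average, because $\theta$ is uniform. Lemma~\ref{lem:step} now gives
\[
0.17^2\le2T\cdot C\,\frac{4^bK\eps^2\ell^3}\nu,
\]
which is~\eqref{eq:lower}.
\end{proof}

\subsection{Response of the momentum recursion}

\begin{lemma}
\label{lem:response}
Let $0<\gamma\le\eta\le1/100$ and $0<\lambda\le1$. Set
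\[
a=\eta\lambda,\qquad\omega=\eta\sqrt\lambda,\qquad\rho=\min\{\gamma,\omega^2/\gamma\},\qquad
P=\begin{pmatrix}1-a&\omega\\-\omega&1-\gamma\end{pmatrix}.
\]
Then, for all integers $j\ge0$:
\begin{enumerate}
\item[(i)] $\|P^j\|^2\le2e^{-(a+\rho)j/36}$, and so $\omega^2\|P^j\|^2\le C\eta/(j+1)$;
\item[(ii)] $|(P^j)_{12}|\le2\omega/\gamma$ and $(P^j)_{12}^2+(P^j)_{22}^2\le C/(\gamma(j+1))$;
\item[(iii)] $|(P^j)_{11}|\le1$ if $j\ge36/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x=(p,v)$ and $|\kappa|\le1/4$, let $\Phi(x)=p^2+v^2+\kappa pv$. Then $\frac78\|x\|^2\le\Phi(x)\le\frac98\|x\|^2$, and
\[
\Phi(Px)-\Phi(x)=-2ap^2-2\gamma v^2+\kappa\omega(v^2-p^2)-\kappa(a+\gamma)pv+\Phi(Px-x).
\]
Since $a^2\le\omega^2=\eta a$ and $\gamma\le\eta$, the last term is at most $0.045a\|x\|^2+0.0225\gamma v^2$.

If $a\ge\gamma$, take $\kappa=-\sqrt\lambda/4$. Then $\kappa\omega=-a/4$, and the mixed term is at most $ap^2/2+av^2/8$.

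If $a<\gamma$, take $\kappa=\rho/(4\omega)$. Then $\kappa\omega=\rho/4$ and $\kappa^2\gamma\le\rho/16$. The mixed term is at most $2\kappa\gamma|pv|\le\gamma v^2+\rho p^2/16$.

In both cases, using $\rho\le\gamma$, we obtain
\[
\Phi(Px)-\Phi(x)\le-\frac{a+\rho}{32}\|x\|^2\le-\frac{a+\rho}{36}\Phi(x).
\]
This proves (i).

In both cases we also have $(a+\rho)/\gamma\ge16\kappa^2$. Since $\Phi(x)\ge(1-\kappa^2/4)p^2$, every $j\ge36/\gamma$ satisfies
\[
(P^j)_{11}^2\le\frac{e^{-16\kappa^2}}{1-\kappa^2/4}\le1.
\]
This proves (iii).

For (ii), let $(p_j,v_j)=P^jx$ with $\|x\|=1$. The recursion $v_{j+1}=(1-\gamma)v_j-\omega p_j$ and part (i) give
\[
|v_j-(1-\gamma)^jv_0|\le\sqrt2\,\omega\sum_{i<j}(1-\gamma)^{j-1-i}e^{-\rho i/72}\le\frac{2\omega}\gamma e^{-\rho j/72}.
\]
Apply this to the two coordinate vectors. We have $(P^j)_{12}=-(P^j)_{21}$, because $P^j$ is a linear combination of $I$ and $P$. This gives the first bound in (ii). If $\omega\le\gamma$, the square of the right side equals $4(\rho/\gamma)e^{-\rho j/36}\le C/(\gamma(j+1))$. The term $(1-\gamma)^{2j}$ obeys the same bound, so the second claim follows. If $\omega>\gamma$, then $\rho=\gamma$ and the second claim follows from (i).
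\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Memory and steps.}
By the volume bound, a ball of radius $R\ge h'$ contains at most $(CR/h')^d$ points of the grid with spacing $h'/\sqrt d$. So $W$ takes at most $(C/(\eta\sqrt\eps))^d$ values. In each stage, $M$ takes at most $(C/(\eta\sqrt\alpha))^d\le(C2^b/\eta)^d$ values. The stage is determined by the clock, and overflow needs one further state. This gives the memory bound. Summing $T_E$ over the geometric sequence of targets gives the bound on $T$. We also have $E<2\Delta\le1$, $\alpha\le1$, $J\le\ell$ and $T\le\eps^{-2}$.

\emph{The linear recursion.}
We analyze the run with overflow disabled and with the oracle made noiseless outside $\{f\le K\Delta\}$. We show that, with probability at least $2/3$, this run neither overflows nor leaves $\{f\le25\Delta\}$. On that event it coincides with the actual run. We may take $\zeta$ in the range of $A$, so that it has mean zero.

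Fix a stage and put $v=-\eta M/\alpha$. Then
\[
W^+=W-\eta G+v+\varrho,\qquad v^+=(1-\gamma)v-\eta^2G+\varrho'.
\]
The rounding errors have conditional mean zero and satisfy $\|\varrho\|^2\le\eta^2\eps$ and $\|\varrho'\|^2\le\eta^4\alpha E$. Let $p=\eta A^{1/2}(W-W^*)$, so that $\|p\|^2=2\eta^2f(W)$. Along an eigenvector of $A$ with eigenvalue $\lambda$, in the notation of Lemma~\ref{lem:response},
\[
\begin{pmatrix}p^+\\v^+\end{pmatrix}
=P\begin{pmatrix}p\\v\end{pmatrix}
+\begin{pmatrix}\omega\varrho-\omega^2\zeta\\\varrho'-\eta\omega\zeta\end{pmatrix}.
\]
The corresponding coordinate of $W-W^*$ is $p/\omega$. The recursion for $(W-W^*,v)$ is continuous in $\lambda$, so the bounds below extend to $\lambda=0$. Each iterate is the sum of a noiseless part, propagated from the start of the stage, and the contributions of the errors made in that stage.

\emph{The errors.}
Consider the errors of a single step, $j$ steps after they are made. By parts (i) and (ii) of Lemma~\ref{lem:response}, their contribution to $(p,v)$ has squared norm at most
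\[
\frac C{j+1}\Bigl(\eta^3\eps+\eta^3\nu+\frac{\eta^4\alpha E}\gamma\Bigr)\le\frac{C\eta^3E}{j+1}.
\]
Their contribution to $W-W^*$ has squared norm at most
\[
C\Bigl(\eta^2\eps+\frac{\eta^4\alpha E}{\gamma^2}+\frac{\eta\nu+\eta^2\nu/\gamma}{j+1}\Bigr)
\le C\Bigl(\frac{\eta^2E}\alpha+\frac\eta{j+1}\Bigr),
\]
where we used $\nu\le\eps\le E\le\alpha$. Summed over $j<T_E$, these bounds are at most $C\ell\eta^3E$ and $C\ell\eta$, respectively.

For each fixed time, the contributions are martingale differences. Apply~\eqref{eq:pinelis} and take a union bound over all steps. With probability at least $2/3$, at every step of every stage, the total error in $(p,v)$ and the total error in $W$ have norms at most
\begin{equation}
C\ell\eta^{3/2}\sqrt E\le\tfrac12\eta\sqrt E
\qquad\text{and}\qquad
C\ell\sqrt\eta\le\frac1{2J},
\label{eq:errors}
\end{equation}
respectively. We work on this event.

\emph{Induction over the stages.}
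Suppose that a stage starts with $f(W)\le4E$ and $\|W-W^*\|\le2$. This holds for the first stage, since the initial rounding leaves $f(W)\le2\Delta\le4E$ and $\|W-W^*\|\le1+\eta$.

By part (i) of the lemma, the noiseless part of $(p,v)$ has norm at most $4\eta\sqrt E$, and that of $W-W^*$ has norm at most $2\sqrt2$. Together with~\eqref{eq:errors}, this shows that throughout the stage
\[
f(W)\le11E\le25\Delta,\qquad\|M\|\le5\alpha\sqrt E,\qquad\|W\|\le\|W^*\|+4\le6.
\]

The length of the stage satisfies $\gamma T_E\ge2000\alpha^2/E\ge2000$ and $\gamma/T_E\le\eta^2E/2000$. Treat separately the eigenvalues with $\rho=\gamma$ and those with $\rho=\omega^2/\gamma$. At the end of the stage, the noiseless part of $p$ has squared norm at most
\[
16\eta^2E\,e^{-\gamma T_E/36}+8\sup_{\omega}\omega^2e^{-\omega^2T_E/(36\gamma)}
\le16\eta^2E\,e^{-55}+\frac{288\gamma}{T_E}\le\frac{\eta^2E}4.
\]
Thus $\|p\|\le\eta\sqrt E$ and $f(W)\le E$, as the next stage requires. By part (iii) and~\eqref{eq:errors}, a complete stage increases $\|W-W^*\|$ by at most $1/(2J)$. So this distance is at most $2$ at the start of every stage. The last stage ends with $f(W)\le\eps$.
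\end{proof}

\subsection{Proof of Corollary~\ref{cor:law}}

\begin{proof}
The budget corresponds to $b=\frac1{2s}\log_2(1/\eps)$, so $4^{-b}=\eps^{1/s}$. Theorem~\ref{thm:lower} with $\nu=\eps$ gives the lower bound at $\Delta=160\eps$, under either property.

For the upper bound, run Algorithm~\ref{alg:rm} with precision parameter $b'=b-10\log_2\ell-C$, which is nonnegative for small $\eps$. By Theorem~\ref{thm:upper}, it fits the budget and has both properties. Since $s\ge2$, its number of steps is at most
\[
C\ell^5\max\bigl\{\ell^{20}\eps^{-(1-1/s)},\ \eps^{-1/2}\bigr\}\le C\ell^{25}\eps^{-(1-1/s)}.\qedhere
\]
\end{proof}

\end{document}
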